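# A SHORT PROOF OF EXACT ROUNDING FOR DISCRETE CONSTRAINED TV-L1 IMAGE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spatially continuous TV-L1 model for an input image with finitely many gray values $f_1<\dots<f_n$. Yuan, Shi and Tai showed that any minimizer, rounded with one threshold between each two consecutive gray values, is a global minimizer among images with values in $\{f_1,\dots,f_n\}$. We give a short proof of this theorem. It consists of one inequality, derived from the definition of total variation, and one passage to the limit. It needs no coarea formula, optimal dual variable or extremum principle. It covers every such choice of thresholds, assumes no regularity of the level sets of the input, and includes image inpainting.

**Key words.** total-variation regularization, convex relaxation, rounding, image inpainting

**AMS subject classifications.** 49Q20, 94A08, 68U10

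## 1. Introduction

Convex models are attractive in image processing because their minimizers can be computed, but an image is usually required to take its values in a finite set. For the TV-L1 model

$$\min_u\ \Big\{\alpha\int_\Omega|f-u|\,dx+\int_\Omega|\nabla u|\Big\},\qquad \alpha>0,\tag{1.1}$$

the two demands are compatible. Suppose that the input $f$ takes only the values $f_1<\dots<f_n$, and consider the nonconvex problem

$$\min_{u(x)\in\{f_1,\dots,f_n\}}\ \Big\{\alpha\int_\Omega|f-u|\,dx+\int_\Omega|\nabla u|\Big\}.\tag{1.2}$$

Yuan, Shi and Tai [13, Props. 3.4 and 3.5] showed that rounding any minimizer of (1.1), with arbitrary thresholds $\gamma_i\in(f_i,f_{i+1})$, solves (1.2), and stated the same for inpainting. Their statements assume that the level sets of $f$ have regular boundaries. The purpose of this paper is a simpler proof.

**Previous Works and Motivations.** The binary case is due to Chan, Esedoḡlu and Nikolova [4, 5]. They use the coarea formula to write the energy as an integral of geometric energies of level sets. Darbon [7], Yin, Goldfarb and Osher [12], and Duval, Aujol and Gousseau [9] developed this decomposition for gray-scale images and obtained the contrast invariance of the model. Darbon and Sigelle [8] treated graphs. For one-dimensional discrete signals, the existence of a minimizer taking only input values goes back to Alliney [1]. Storath, Weinmann and Unser [11] reproved it by shifting constant pieces of the signal.

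The proof in [13] combines an extremum principle, a saddle point, the coarea formula and a case analysis of a dual variable. Two of its steps need further care. The supremum defining total variation need not be attained by a compactly supported field, as the indicator of half a square shows. Also, the coarea argument gives information at almost every level, whereas the theorem concerns every level.

The shortest level-set proof that we know avoids duality and has four steps. One decomposes the energy by the coarea and layer-cake formulas, bounds the energy of the rounded image by those of its layers, averages over the thresholds to get optimality for almost every choice, and reaches the remaining choices by lower semicontinuity. The first step imports a substantial theorem on functions of bounded variation.

The closest precedent for our argument is the proof by Bombieri, De Giorgi and Giusti [3] that superlevel sets of a function of least gradient are area minimizing; see also [10, Lemma 3.6]. There the function is split into truncations, the coarea formula shows that each is again a minimizer, and steep truncations converge to an indicator. We borrow this plan of splitting and then passing to a limit. The total-variation inequality that we use is also known. It follows from the coarea formula, and it is an instance of the contraction inequalities of Bénilan and Picard [2]; see [6, §4].

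**Contributions.** The theorem is that of [13]. What we add is the following proof.

1. We split the minimizer into two *smooth* monotone functions of itself, both fixing all the gray values. One approximates the rounded image, and the other serves as the competitor. All $n$ gray values are handled at once, so there are no layers to separate or reassemble, and no exceptional thresholds.
2. Smoothness reduces the required inequality to an integration by parts. Of the four steps above, only the last remains, and the other three, including the proof of the coarea formula, are replaced by Proposition 3.1. We use only mollification, Fatou's lemma and dominated convergence.
3. The proof works on any open set, for any measurable input with values in $\{f_1,\dots,f_n\}$, and with any nonnegative measurable weight in the data term. Inpainting is therefore a special case.

## 2. Weighted Model

Let $\Omega\subset\mathbb R^d$ be open. The total variation of $u\in L^1_{\rm loc}(\Omega)$ is defined by

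$$\mathrm{TV}(u)=\int_\Omega|\nabla u|:=\sup_{p\in C_1}\int_\Omega u\operatorname{div}p\,dx,\qquad C_1:=\{p\in C^1_c(\Omega,\mathbb R^d):|p|\le1\}.\tag{2.1}$$

Throughout, $f:\Omega\to\{f_1,\dots,f_n\}$ and $a:\Omega\to[0,\infty)$ are measurable, $f_1<\dots<f_n$, and

$$P(u):=\int_\Omega a\,|f-u|\,dx+\mathrm{TV}(u)\in[0,\infty].\tag{2.2}$$

A *minimizer* of $P$ means a minimizer over $L^1_{\rm loc}(\Omega)$; Remark 3.4 treats $BV(\Omega)$. The choice $a\equiv\alpha$ gives (1.1).

## 3. Global Optimality of the Rounded Image

We first show that the convexity inequality for $P$ is reversed when an image is split into two monotone functions of itself. The theorem then follows by a suitable choice of these functions.

**Proposition 3.1 (Monotone Splitting).** *Let $0<\theta<1$. Let $\varphi,\psi:\mathbb R\to\mathbb R$ be smooth and nondecreasing, fix each $f_i$, and satisfy*

$$\theta\varphi(t)+(1-\theta)\psi(t)=t\qquad\text{for all }t\in\mathbb R.$$

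*Then, for every $u\in L^1_{\rm loc}(\Omega)$,*

$$\theta P(\varphi(u))+(1-\theta)P(\psi(u))\le P(u).\tag{3.1}$$

*Proof.* The functions $\theta\varphi'$ and $(1-\theta)\psi'$ are nonnegative and sum to $1$. In particular $\varphi$ and $\psi$ are Lipschitz, so $\varphi(u),\psi(u)\in L^1_{\rm loc}(\Omega)$.

*Data term.* By monotonicity, $f-\varphi(u)=\varphi(f)-\varphi(u)$ and $f-\psi(u)=\psi(f)-\psi(u)$ never have opposite signs. Hence

$$\theta|f-\varphi(u)|+(1-\theta)|f-\psi(u)|=|f-u|.\tag{3.2}$$

*Total variation.* Take $p,q\in C_1$, both supported in a compact set $K\subset\Omega$. Let $\rho_\varepsilon$ be the standard even, nonnegative mollifier of radius $\varepsilon<\operatorname{dist}(K,\mathbb R^d\setminus\Omega)$. Then $v=\rho_\varepsilon*u$ is smooth near $K$. The field

$$\xi=\theta\varphi'(v)\,p+(1-\theta)\psi'(v)\,q,$$

extended by zero outside $K$, is at each point a convex combination of $p$ and $q$. So $\xi\in C_1$, and therefore $\rho_\varepsilon*\xi\in C_1$. Integration by parts gives

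$$\begin{aligned}
\theta\int_K\varphi(v)\operatorname{div}p\,dx+(1-\theta)\int_K\psi(v)\operatorname{div}q\,dx
&=-\int_K\xi\cdot\nabla v\,dx\\
&=\int_\Omega u\operatorname{div}(\rho_\varepsilon*\xi)\,dx\ \le\ \mathrm{TV}(u).
\end{aligned}$$

As $\varepsilon\to0$, we have $v\to u$ in $L^1(K)$. Since $\varphi$ and $\psi$ are Lipschitz, the inequality persists with $u$ in place of $v$ on the left. Taking suprema over $p$ and $q$ yields

$$\theta\,\mathrm{TV}(\varphi(u))+(1-\theta)\,\mathrm{TV}(\psi(u))\le\mathrm{TV}(u).$$

Adding the integral of (3.2) against $a$ gives (3.1). $\square$

**Theorem 3.2 (Exact Rounding).** *Let $u^*$ be a minimizer of $P$, and let $f_i\le\gamma_i<f_{i+1}$ for $i=1,\dots,n-1$. Then*

$$u^\gamma:=f_1+\sum_{i=1}^{n-1}(f_{i+1}-f_i)\,\mathbf 1_{\{u^*>\gamma_i\}}\tag{3.3}$$

*takes its values in $\{f_1,\dots,f_n\}$ and is a minimizer of $P$. In particular, it minimizes $P$ among all measurable images with values in $\{f_1,\dots,f_n\}$. For $a\equiv\alpha$, it solves (1.2).*

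*Proof.* If exactly $j-1$ thresholds lie below $u^*(x)$, then $u^\gamma(x)=f_j$. It remains to show that $P(u^\gamma)\le P(u^*)$, and we may assume $P(u^*)<\infty$.

Choose a smooth nondecreasing $H$ with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$, and put

$$\varphi_k(t)=f_1+\sum_{i=1}^{n-1}(f_{i+1}-f_i)\,H\big(k(t-\gamma_i)\big).$$

This function is smooth and nondecreasing, has bounded derivative, and takes values in $[f_1,f_n]$. It fixes every $f_j$ as soon as $k(f_{i+1}-\gamma_i)\ge1$ for all $i$. Moreover, $\varphi_k(u^*)\to u^\gamma$ at every point as $k\to\infty$.

Fix such a $k$, choose $\theta\in(0,1)$ with $\theta\varphi_k'\le1$, and set

$$\psi(t)=\frac{t-\theta\varphi_k(t)}{1-\theta}.$$

Then $\psi$ is smooth and nondecreasing and fixes every $f_j$. Proposition 3.1 and the minimality of $u^*$ give

$$\theta P(\varphi_k(u^*))\le P(u^*)-(1-\theta)P(\psi(u^*))\le\theta P(u^*).$$

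Divide by $\theta$. By (2.1), for every $p\in C_1$,

$$\int_\Omega a\,|f-\varphi_k(u^*)|\,dx+\int_\Omega\varphi_k(u^*)\operatorname{div}p\,dx\le P(u^*).$$

Let $k\to\infty$, using Fatou's lemma in the first integral and dominated convergence in the second. The supremum over $p$ then gives $P(u^\gamma)\le P(u^*)$. $\square$

**Remark 3.3.** Formula (3.3) rounds down where $u^*=\gamma_i$. The scheme used for the experiments in [13] rounds up there, that is, it uses the sets $\{u^*\ge\gamma_i\}$. For $f_i<\gamma_i\le f_{i+1}$, the theorem holds for this scheme too. Replace $H(s)$ by $H(s+1)$ in the proof, and take $k$ so large that $k(\gamma_i-f_i)\ge1$ for all $i$.

**Remark 3.4.** If $\Omega$ has finite measure, it suffices that $u^*$ minimize $P$ over $BV(\Omega)$. Minimality was used only against $\psi(u^*)$. This function is integrable because $\psi$ is Lipschitz, and it has finite total variation by (3.1). Every finite-energy image with values in $\{f_1,\dots,f_n\}$ also lies in $BV(\Omega)$. So $u^\gamma$ again minimizes $P$ both over $BV(\Omega)$ and among such images.

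### 3.1. Global Optimality for Image Inpainting

In inpainting, the input is known only on a measurable set $\Pi\subset\Omega$, and the energy is

$$P_\Pi(u):=\alpha\int_\Pi|f-u|\,dx+\mathrm{TV}(u).$$

**Corollary 3.5.** *Let $f:\Pi\to\{f_1,\dots,f_n\}$ be measurable, let $u^*$ be a minimizer of $P_\Pi$, and let $f_i\le\gamma_i<f_{i+1}$ for $i=1,\dots,n-1$. Then the image $u^\gamma$ in (3.3) minimizes $P_\Pi$, both without constraint and among images with values in $\{f_1,\dots,f_n\}$.*

*Proof.* Extend $f$ by $f_1$ outside $\Pi$ and apply Theorem 3.2 with $a=\alpha\mathbf 1_\Pi$. $\square$

## 4. Conclusions

For an input with finitely many gray values, the exactness of TV-L1 rounding follows from a single observation. A minimizer is a convex combination of a smoothly rounded copy of itself and a second image, and the corresponding combination of their energies does not exceed the minimum. The smoothly rounded copy is therefore a minimizer, and so is its limit. This proves the approximation and inpainting theorems of [13] together, without their regularity hypothesis. Like those theorems, the result concerns exact minimizers of the spatially continuous model; it makes no assertion about pixel discretizations or approximate minimizers.
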